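# ORDER STATISTICS OF STATIONARY SEQUENCES AND THE MAXIMUM PRODUCT OF SPACINGS METHOD WITHOUT INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The maximum product of spacings (MPS) method sees a sample only through its order statistics. We show that, for every stationary ergodic sequence with finite information rate, the Kullback-Leibler divergence $K_n$ of the order statistics from those of an independent sample is $o(n)$. An explicit bound gives $K_n=O(\log n)$ for irreducible finite-state hidden Markov chains, and the exact order of $K_n$ for long-memory Gaussian fractional ARIMA sequences. For ergodic sequences with finite information rate and continuous marginal, all asymptotic MPS estimators in a convex model are strongly consistent if and only if they are so under independence. In any model, the basic Hellinger risk bound carries over up to a constant factor and an added term of order $(1+K_n)n^{-1}\log n$. For general ergodic sequences without ties, we give a necessary and sufficient condition for consistency in all models that are compact in total variation. For a bounded, compactly supported unimodal density with unknown mode, the MPS estimator has squared Hellinger risk $O(n^{-2/3}+K_n/n)$.

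*Key words and phrases:* Ergodic sequence, information rate, long memory, order statistics, spacings, unimodal density.

## 1. Introduction

Let $X_1,\dots,X_n$ have a common distribution $P$ belonging to a model $\mathcal P$, that is, a family of continuous distributions on the line. The order statistics cut the line into $N=n+1$ intervals $I_1,\dots,I_N$. The MPS method of Cheng and Amin (1983) and Ranneby (1984) selects $Q\in\mathcal P$ to maximize $\prod_jQ(I_j)$ or, equivalently,

$$S_n(Q)=\frac1N\sum_{j=1}^N\log\frac{Q(I_j)}{P(I_j)}.\tag{1.1}$$

Unlike a likelihood, the product is bounded. Building on Shao and Hahn (1999), Shao (2001) proved that for i.i.d. data the method is consistent in every model that is compact in total variation, with no domination condition. He also studied the MPS estimator of a unimodal density with unknown mode, where maximum likelihood is undefined. For later i.i.d. theory see Ekström, Mirakhmedov and Jammalamadaka (2020).

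Shao's proof rests on the exponential representation of uniform spacings, which is lost when the observations form a time series. The ergodic theorem is no substitute, because (1.1) depends on the sample at scale $1/n$ and below. The MPS results for dependent data known to us concern special classes, such as semi-Markov processes and hidden Markov chains (Kuljus and Ranneby (2021, 2025)). For ordinary averages, uniform laws pass from i.i.d. to absolutely regular sequences (Nobel and Dembo (1993)), but not to all ergodic ones (Nobel (1995)). Rates are usually obtained by blocking, which reduces the effective sample size (Yu (1994)). We shall see that, for spacings, mixing is neither necessary nor sufficient.

Our approach is to compare the whole law of the order statistics with its i.i.d. counterpart. The divergence of a dependent sample from an independent one grows at least linearly in $n$. Theorem 2.1 shows that if the growth is linear and the sequence is ergodic, sorting reduces the divergence to $o(n)$. Under a summability condition it falls to $O(\log n)$. Exponential bounds for symmetric statistics can then be transferred from i.i.d. data without examining their proofs.

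The closest comparisons we know are the following. Han and Niles-Weed (2024) treat randomly permuted independent, non-identically distributed variables. De Bernardini, Gallesco and Popov (2018) bound the total variation distance between unordered samples for a class of Markov chains with regular transition densities. They use the soft local times of Popov and Teixeira (2015), which generate a chain from a pool of independent points. We share that idea, but draw from the pool by the sequential rule of Plackett (1975). Related entropy bounds for permanents appear in Radhakrishnan (1997) and Anari and Rezaei (2019). Our result needs neither a Markov property nor a mixing rate.

Section 2 gives the comparison and its consequences for MPS estimation in arbitrary models. It also determines exactly which ergodic sequences without ties satisfy Shao's compactness theorem. Section 3 treats unimodal densities. The results concern consistency and rates; limit distributions and efficiency are not considered.

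## 2. General Theorems for the MPS Method under Dependence

Throughout, $X=(X_i)_{i\in\mathbb Z}$ is stationary with marginal $P$ and continuous cdf $F$, and $Y_1,Y_2,\dots$ are i.i.d. with law $P$. We write $K$ for Kullback-Leibler divergence, $d_{TV}$ for total variation distance, and $h^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$. Put

$$H_n=K\big(\mathcal L(X_1,\dots,X_n),P^n\big),\qquad K_n=K\big(\mathcal L(X_{1:n},\dots,X_{n:n}),\mathcal L(Y_{1:n},\dots,Y_{n:n})\big).$$

The *information rate* is $\mathcal I=\lim H_n/n$. It equals the mutual information between $X_1$ and $(X_0,X_{-1},\dots)$; see Pinsker (1964).

A *history* for $X$ is a filtration $\mathcal F_i=\sigma(\zeta_j:j\le i)$, where $\zeta$ is stationary and $X_i$ is a fixed function of $(\zeta_i,\zeta_{i-1},\dots)$. One may take $\zeta=X$, or include innovations or hidden states. Let $p_i$ be a stationary version of the conditional density of $X_i$ given $\mathcal F_{i-1}$, with respect to $P$, when it exists. If $\mathcal I<\infty$, it exists for $\zeta=X$, and then $\mathcal I=E\log p_1(X_1)$.

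**Theorem 2.1.**

(1) *Suppose $X$ is ergodic and $\mathcal I<\infty$. Then $K_n=o(n)$. Moreover, let $A_n\subset\mathbb R^n$ be permutation-invariant Borel sets with $P^n(A_n)\le e^{-cn}$ for some $c>0$ and all large $n$. Then almost surely $(X_1,\dots,X_n)\notin A_n$ for all large $n$.*

(2) *Suppose $E\int p_0^2\,dP<\infty$ for some history, and put $c_l=E\int(p_0-1)(p_l-1)\,dP$. Then*

$$K_n\le\sum_{j=1}^n\log\Big(1+\frac{c_0+\dots+c_{j-1}}j\Big).\tag{2.1}$$

(3) *If a symmetric statistic $T\ge0$ satisfies $P^n(T>t_0+t)\le Be^{-t}$ for all $t\ge0$, then*

$$ET(X_1,\dots,X_n)\le t_0+2K_n+2\log(1+B).$$

All the theorems are proved in the Appendix.

**Remark 2.1.** Part (1) covers every ergodic Markov chain for which $X_0$ and $X_1$ have finite mutual information. It also covers every linear process $\sum_{j\ge0}a_j\varepsilon_{i-j}$ with $a_0\neq0$ and $\sum a_j^2<\infty$ whose centered i.i.d. innovations have finite variance and finite differential entropy. Indeed, $\mathcal I$ is then at most the entropy of $X_0$ minus that of $a_0\varepsilon_0$.

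For a hidden Markov chain with irreducible finite transition matrix $\Pi$ and stationary law $\pi$, include the states in the history. Then $p_i$ is bounded and $c_l$ is a fixed linear combination of the numbers $\Pi^l(s,s')-\pi(s')$. These have bounded partial sums, so $K_n=O(\log n)$.

**Remark 2.2.** Let $X_i=F^{-1}(\Phi(Z_i))$, where $Z_i=\sum_{j\ge0}a_j\varepsilon_{i-j}$ has standard normal innovations, $\sum a_j^2=1$ and $a_0\ne0$. For the history of the innovations, the Hermite expansion of $p_i$ gives

$$c_l=\sum_{k\ge1}\gamma_l^k=\frac{\gamma_l}{1-\gamma_l},\qquad \gamma_l=\sum_{j\ge1}a_ja_{j+l},\qquad|\gamma_l|\le1-a_0^2.$$

Thus $K_n=O(\log n)$ if $\sum|a_j|<\infty$. If $a_j\sim cj^{d-1}$ with $c\neq0$ and $0<d<1/2$, then $K_n=O(n^{2d})$.

Neither order can be improved. The sum $n^{-1/2}\sum Z_i$ is a function of the order statistics, so its variance $v_n$ satisfies $K_n\ge(v_n-1-\log v_n)/2$. In the long-memory case $v_n\asymp n^{2d}$. For $Z_i=(\varepsilon_i-\varepsilon_{i-1})/\sqrt2$ we get $(\log n-1)/2\le K_n\le\log(n+1)$.

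**Remark 2.3.** Theorem 2.1 is not restricted to spacings. By part (3), the i.i.d. deviation inequalities for sieve maximum likelihood (Wong and Shen (1995)) and for $\rho$-estimators (Baraud, Birgé and Sart (2017)) give squared Hellinger risk bounds for dependent data, with an added term of order $K_n/n$.

We now turn to the MPS method. Following Shao (2001), $\hat P_n$ is an *asymptotic MPS estimator* if $\liminf S_n(\hat P_n)\ge0$ almost surely. We call the method *consistent* in $\mathcal P$ if, with probability one, every sequence $Q_n\in\mathcal P$ with $\liminf S_n(Q_n)\ge0$ converges to $P$ in total variation. Since $S_n(P)=0$, this means that for each $\epsilon>0$,

$$\limsup_{n\to\infty}\ \sup\{S_n(Q):Q\in\mathcal P,\ d_{TV}(Q,P)\ge\epsilon\}<0\quad\text{a.s.}\tag{2.2}$$

Write $\bar Q=(Q+P)/2$, and let $S_n^Y$ denote (1.1) computed from $Y_1,\dots,Y_n$. The next two theorems place no restriction on the size of the model.

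**Theorem 2.2.** *Suppose $X$ is ergodic and $\mathcal I<\infty$.*

(1) *Let $\delta>0$, and let $\mathcal Q_n$ be arbitrary nonempty families of continuous distributions $Q\ge\delta P$. Then*

$$\sup_{Q\in\mathcal Q_n}S_n(Q)-\sup_{Q\in\mathcal Q_n}S_n^Y(Q)\to0\quad\text{a.s.}$$

(2) *Suppose $\bar Q\in\mathcal P$ whenever $Q\in\mathcal P$, as holds for convex $\mathcal P$. Then the MPS method is consistent in $\mathcal P$ for $X$ if and only if it is consistent for $Y$. For any other model $\mathcal P$, consistency for $Y$ in $\{\bar Q:Q\in\mathcal P\}$ implies consistency for $X$ in $\mathcal P$.*

For rates, fix $0<a\le1$ and define

$$\mathcal P^*=\{tQ+(1-t)P:Q\in\mathcal P,\ 0\le t\le\tfrac12\},\qquad R_n=E\sup_{Q\in\mathcal P^*}\{S_n^Y(Q)+ah^2(Q,P)\}.$$

The number $R_n$ involves only independent data. For such data, the usual basic inequality bounds the squared Hellinger risk of an exact MPS estimator by $16R_n/a$; see (A.5).

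**Theorem 2.3.** *Let $\mathcal P$ be any model and suppose $K_n<\infty$. Every estimator $\hat P_n\in\mathcal P$ with $S_n(\hat P_n)>-1/N$ satisfies*

$$Eh^2(\hat P_n,P)\le C_a\Big(R_n+\frac{(1+K_n)\log N}{N}\Big),$$

*where $C_a$ depends only on $a$.*

Next we drop all assumptions on information. If $X$ almost surely has no ties, the numbers $D_j=P(I_j)$ are positive. Define

$$\Delta_n(\epsilon)=\frac1N\sum_{j=1}^N\log_+\frac{\epsilon}{ND_j},\qquad\Delta=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\Delta_n(\epsilon).$$

Call $\mathcal P$ *almost compact* if every sequence in it has a subsequence $(Q_k)$ with the following property. For some finite measure $R$, there are finite unions of intervals $A$, with $P(A)$ arbitrarily close to 1, such that $|Q_k-R|(A)\to0$. Every model that is compact in $d_{TV}$ is almost compact.

**Theorem 2.4.** *Let $X$ be ergodic and without ties. Then $\Delta$ is almost surely a constant in $[0,\infty]$, and the MPS method is consistent in every compact model if and only if $\Delta=0$. More precisely:*

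(1) *If $\Delta=0$, the method is consistent in every almost compact model.*

(2) *In a compact model, almost surely every limit point $Q$ of an asymptotic MPS estimator satisfies $K(P,Q)\le\Delta$.*

(3) *Let $dQ/dP$ be a positive step function with $K(P,Q)<\Delta$, and let $0<\eta<1$. There is a compact model in which, almost surely for infinitely many $n$, every exact maximizer of $S_n$ is within total variation distance $\eta$ of $Q$.*

In terms of the growth of $H_n$, linear growth is the exact limit for Shao's theorem.

**Theorem 2.5.** *If $X$ is ergodic and $H_n=O(n)$, then $X$ has no ties and $\Delta=0$. On the other hand, for any $\omega_n\ge1$ tending to infinity, there is an ergodic sequence with uniform marginal such that $H_n\le n\omega_n$ for all $n$ and $\Delta=\infty$.*

**Remark 2.4.** Fast mixing does not give $\Delta=0$. Let $X_{i+1}=X_i+\eta_i\pmod 1$, where the $\eta_i$ are i.i.d. on $(0,1)$ with density at least $1/2$ and $E\log(1/\eta_1)=\infty$. This chain is uniformly ergodic. But $\limsup n^{-1}\log(1/\eta_n)=\infty$ by the Borel-Cantelli lemma, so $\Delta=\infty$.

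Nor is mixing, or finite information, necessary. Let $X_i=X_0+i\alpha\pmod1$ with $\alpha$ irrational, and let $\|\cdot\|$ denote distance to the nearest integer. If $\inf_{q\ge1}q\|q\alpha\|>0$, the inner spacings are at least $c/n$ and the two outer ones are eventually at least $n^{-3}$, so $\Delta=0$. At $n=2q$ there are always at least $q-1$ spacings no longer than $\|q\alpha\|$, so otherwise $\Delta=\infty$. Hence Shao's theorem holds for a rotation exactly when $\alpha$ is badly approximable.

**Remark 2.5.** Dependence parameters can also be estimated. Map the disjoint blocks $(X_{ri+1},\dots,X_{ri+r})$ into the line by a Borel injection. This preserves total variation, and the new sequence has information rate at most $r\mathcal I$. If it is ergodic and $\mathcal I<\infty$, its spacings give consistent estimators in every compact model of atomless $r$-dimensional laws.

**Remark 2.6.** The intervals in the definition of almost compactness matter even for i.i.d. data. Theorem 2.2 of Shao (2001) requires at infinity only that the densities tend to zero almost everywhere, and as stated this is too weak. Let $P_0$ be uniform on $[0,1]$, and let $P_k$ be uniform on $\bigcup_{0\le i<k}[i/k,(i+2^{-k})/k]$. The densities tend to zero almost everywhere, while the cdfs converge uniformly to that of $P_0$. Thus $S_n(P_k)\to0$ as $k\to\infty$, and some asymptotic MPS estimator in $\Theta=\{0,1,2,\dots\}$ tends to infinity.

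## 3. Nonparametric MPS Estimates of a Unimodal Density from Dependent Data

Let $\mathcal U$ consist of all distributions with a unimodal density, with mode and support unspecified. Shao (2001, Section 3.2) describes the MPS estimator in $\mathcal U$. For monotone densities, Anevski and Hössjer (2006) obtained pointwise limit laws under several forms of dependence. When the mode is unknown, a tight cluster of observations can attract it and so distort the whole estimate.

**Theorem 3.1.** *Let $P$ have a unimodal density $f$.*

(1) *Suppose $X$ is ergodic, has no ties and satisfies $\Delta=0$; in particular, this holds if $X$ is ergodic and $\mathcal I<\infty$. Then the MPS method is consistent in $\mathcal U$.*

(2) *Suppose $f\le b$, $f$ vanishes outside an interval of length $\ell$, and $K_n<\infty$. Every estimator $\hat P_n\in\mathcal U$ with $S_n(\hat P_n)>-1/N$, and so every exact MPS estimator, satisfies*

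$$Eh^2(\hat P_n,P)\le C\Big(n^{-2/3}+\frac{K_n}{n}\Big),\tag{3.1}$$

*where $C$ depends only on $b\ell$.*

**Remark 3.1.** The rate $n^{-2/3}$ is minimax for independent data (Birgé (1987)). By (3.1) it persists whenever $K_n=O(n^{1/3})$, although the estimator has no tuning parameter and uses no knowledge of the dependence. For the long-memory sequences of Remark 2.2, the bound is of order $n^{-2/3}$ when $d\le1/6$ and $n^{2d-1}$ when $d\ge1/6$.

No estimator improves on the latter rate over this class. Let $Z$ be a standardized Gaussian fractional ARIMA$(0,d,0)$ sequence, and put $X_i=\Phi((Z_i+\theta)/2)$ with $|\theta|\le1$. The marginal densities are unimodal and uniformly bounded on $[0,1]$. Their squared Hellinger distance from the case $\theta=0$ is of order $\theta^2$. The divergence between the joint laws is of order $\theta^2n^{1-2d}$, since the best linear unbiased estimator of the mean has variance of order $n^{2d-1}$ (Adenstedt (1974)). Le Cam's two-point bound with $\theta=n^{d-1/2}$ gives the claim.

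**Remark 3.2.** Almost compactness is preserved by forming mixtures with a bounded number of components. Part (1) therefore extends to mixtures of at most $r$ unimodal densities. This includes the marginal law of a Gaussian hidden Markov chain with unrestricted variances, for which the likelihood is unbounded.

## Appendix A. Proofs of Theorems 2.1–2.5 and 3.1

The following lemma compares $X$ with an i.i.d. sample that has been reordered to imitate it. At step $k$, the next point is chosen from those remaining with probability proportional to a weight $w_k$.

**Lemma A.1.** *Suppose the conditional densities $p_k$ exist. Let $w_k(x)\ge0$ be finite, jointly measurable functions determined by $\mathcal F_{k-1}$, with $w_k(X_k)>0$ a.s. Put*

$$L_n=\sum_{k=1}^n\log\frac{p_k(X_k)}{w_k(X_k)}+\sum_{k=1}^n\log\Big(\frac1{n-k+1}\sum_{i=k}^nw_k(X_i)\Big).$$

*For every symmetric function $G\ge0$ on $\mathbb R^n$, which may also depend on $\mathcal F_0$,*

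$$E\big[G(X_1,\dots,X_n)e^{-L_n}\mid\mathcal F_0\big]\le\int G\,dP^n.\tag{A.1}$$

*Consequently $K_n\le EL_n$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. The function

$$G'(x_2,\dots,x_n)=\frac{G(X_1,x_2,\dots,x_n)}{p_1(X_1)}\cdot\frac{n\,w_1(X_1)}{w_1(X_1)+w_1(x_2)+\dots+w_1(x_n)}$$

is symmetric and determined by $\mathcal F_1$. It absorbs the terms of $L_n$ with $k=1$. The other terms form $L_{n-1}$ for $X_2,\dots,X_n$. By induction, the conditional expectation of $Ge^{-L_n}$ given $\mathcal F_1$ is at most $\int G'dP^{n-1}$.

Integrating $X_1$ against $p_1\,dP$, we bound the left side of (A.1) by

$$\int G(x)\,\frac{n\,w_1(x_1)}{w_1(x_1)+\dots+w_1(x_n)}\,dP^n(x),$$

where $0/0=0$. By symmetry, $x_1$ in the numerator may be replaced by any $x_i$. Averaging over $i$ proves (A.1).

Taking $G=1$ shows that the negative part of $L_n$ is integrable. For bounded symmetric $\varphi$, Jensen's inequality and (A.1) give

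$$E\varphi(X_1,\dots,X_n)-\log\int e^\varphi dP^n\le EL_n.$$

The supremum of the left side is $K_n$, by the variational formula for divergence. ∎

**Proof of Theorem 2.1.** For (2), take $w_k=p_k$. When $i\ge k$, conditioning on $\mathcal F_{i-1}$ gives

$$Ep_k(X_i)=E\int p_kp_i\,dP=1+c_{i-k}.$$

Applying Jensen's inequality to each term of $L_n$ gives (2.1).

For (3), the tail bound implies $\int e^{(T-t_0)_+/2}dP^n\le1+B$. The variational formula then gives $E(T-t_0)_+/2\le K_n+\log(1+B)$.

For (1), use the history of $X$ itself and fix $\eta>0$. Let $v_1,v_2,\dots$ be bounded probability densities that are dense among all densities in $L^1(P)$. Let $v^{(m)}$ be the first of $v_1,\dots,v_m$ nearest to $p_1$. Then $E\int|v^{(m)}-p_1|\,dP\to0$. Since the conditional law of $X_1$ is absolutely continuous, $v^{(m)}(X_1)\to p_1(X_1)$ in probability.

Put $w_1=(1-\delta)v^{(m)}+\delta$. The variable $\log(p_1/w_1)(X_1)$ is bounded above by the integrable variable $\log(p_1(X_1)/\delta)$. Fatou's lemma gives

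$$\limsup_{m\to\infty}E\log(p_1/w_1)(X_1)\le-\log(1-\delta).$$

Choose $\delta$ and $m$ so that this expectation is below $\eta$, and define $w_k$ by shifting. All the $w_k$ lie in one finite set $\mathcal W$ of densities that are bounded above and away from zero.

By the ergodic theorem, the first sum in $L_n$, divided by $n$, converges almost surely to its mean, which is below $\eta$. The ergodic theorem also gives

$$\max_{w\in\mathcal W}\ \max_{k\le n}\Big|\sum_{i=k}^n(w(X_i)-1)\Big|=o(n)\quad\text{a.s.}$$

The terms of the second sum in $L_n$ are bounded. For each $\epsilon>0$, they therefore tend to zero uniformly over $k\le(1-\epsilon)n$. So that sum is $o(n)$, both almost surely and in mean. Hence $\limsup L_n/n<\eta$ a.s. and $\limsup K_n/n\le\eta$. As $\eta$ is arbitrary, $K_n=o(n)$.

Finally take $\eta=c/2$. By (A.1), for large $n$,

$$\Pr\{(X_1,\dots,X_n)\in A_n,\ L_n\le cn/2\}\le e^{cn/2}P^n(A_n)\le e^{-cn/2}.$$

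The Borel-Cantelli lemma completes the proof. ∎

**Some facts about spacings.** We work on the open set of samples with all $D_j>0$. There $S_n(Q)$ is a continuous extended-real function of the sample, so the suprema below are measurable.

For i.i.d. data, $D_j=\xi_j/\Gamma$, where the $\xi_j$ are independent standard exponentials and $\Gamma=\sum\xi_j$ is independent of $(D_j)$. Since $\Pr(\Gamma\le2N)\ge1/2$, every $G\ge0$ that is nonincreasing in each argument satisfies

$$EG(2ND_1,\dots,2ND_N)\le2EG(\xi_1,\dots,\xi_N).\tag{A.2}$$

Now $E\max\{1,(2\epsilon/\xi_1)^{1/2}\}\le1+2\epsilon$. It follows that

$$\int e^{N\Delta_n(\epsilon)/2}dP^n\le2e^{2\epsilon N},\qquad P^n\{\Delta_n(\epsilon)>6\epsilon\}\le2e^{-\epsilon N}.\tag{A.3}$$

For any sample, any probability $Q$ and any set $J$ of $m$ indices, Jensen's inequality gives

$$\sum_{j\in J}\log\frac{Q(I_j)}{D_j}\le m\log\frac{N}{m\epsilon}+\sum_{j\in J}\log_+\frac{\epsilon}{ND_j}.\tag{A.4}$$

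Concavity of the logarithm and a pointwise comparison of square roots give

$$S_n(Q)\le2S_n(\bar Q),\qquad h(\bar Q,P)\le h(Q,P)\le4h(\bar Q,P).\tag{A.5}$$

**Proof of Theorem 2.2.** Let $Z$ be the supremum of $S_n$ over $\mathcal Q_n$, regarded as a function of the sample, and let $z_n$ be a median of $Z$ under $P^n$. Fix $0<\epsilon<1$ and put $\Omega_n=\{\Delta_n(\epsilon)\le6\epsilon\}$.

Suppose $x,y\in\Omega_n$ differ in at most $\kappa n$ coordinates. Each has the same number $m\le3\kappa n$ of spacings not shared with the other. Apply (A.4) to the unshared spacings of one sample, and $Q\ge\delta P$ to those of the other. For sufficiently small $\kappa=\kappa(\epsilon,\delta)$, this gives

$$|Z(x)-Z(y)|\le6\epsilon+3\kappa\log\frac1{3\kappa\epsilon\delta}\le7\epsilon.$$

Sets $A,A'$ at Hamming distance at least $\kappa n$ satisfy $P^n(A)P^n(A')\le e^{-\kappa^2n}$ (Marton (1996)). Apply this to $\Omega_n\cap\{Z\le z_n\}$ and $\Omega_n\cap\{Z>z_n+7\epsilon\}$. By (A.3), the first set has probability at least $1/4$ for large $n$. Treating the lower tail in the same way, we obtain

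$$P^n\{|Z-z_n|>7\epsilon\}\le8e^{-\kappa^2n}+2e^{-\epsilon N}.$$

By Theorem 2.1(1), $Z-z_n\to0$ almost surely along both $X$ and $Y$. This proves (1).

For (2), take $\mathcal Q_n=\{\bar Q:Q\in\mathcal P,\ d_{TV}(Q,P)\ge\epsilon\}$, which we may assume nonempty. Its members are at distance at least $\epsilon/2$ from $P$. Consistency for $Y$ in a model containing them gives $\limsup_n\sup_{\mathcal Q_n}S_n^Y<0$. By (1) and (A.5), condition (2.2) holds for $X$. When $\mathcal P$ contains every $\bar Q$, the roles of $X$ and $Y$ can be exchanged. ∎

**Proof of Theorem 2.3.** We first prove a deviation bound for i.i.d. data. For $Q\in\mathcal P^*$ write $r(I)=Q(I)/P(I)\ge1/2$ and $r_j=r(I_j)$. Put $\psi(r)=\log\min(r,N^2)$, and for $s>0$ define

$$Z_s=\sup\Big\{\sum_j\psi(r_j)+aNh^2(Q,P):Q\in\mathcal P^*,\ h(Q,P)\le s\Big\}.$$

Then $Z_s\ge0$ and $EZ_s\le NR_n$. Let $Z_s^{(i)}$ result from replacing $Y_i$ by an independent copy, and set

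$$V_+=\sum_{i=1}^nE\big[(Z_s-Z_s^{(i)})_+^2\mid Y_1,\dots,Y_n\big].$$

Fix the sample and let $Q$ attain the supremum. If none does, apply the argument to near-maximizers and pass to the limit.

When two adjacent intervals are merged, the ratio $r$ of the union lies between their ratios. Deleting the point between $I_j$ and $I_{j+1}$ therefore lowers the sum by at most $\max\{\psi(r_j),\psi(r_{j+1})\}$. Inserting a point $y$, which creates spacings $I'$ and $I''$, lowers it by at most

$$-\min\{\psi(r(I')),\psi(r(I''))\}\le2Mg(y).$$

Here $g=(1-q)_+$, where $q$ is the density of the part of $Q$ that is absolutely continuous with respect to $P$. The function $Mg(y)$ is the supremum of the $P$-averages of $g$ over intervals containing $y$. The Hardy-Littlewood inequality, applied after the transformation $F$, gives

$$\int(Mg)^2dP\le C\int g^2dP\le4Cs^2.$$

Thus $V_+\le4\sum_j\psi(r_j)^2+C'Ns^2$.

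Next, for all $r\ge1/2$,

$$\psi(r)^2\le C\log N\,\big[2\psi((1+r)/2)-\psi(r)\big].$$

For $r\le N^2$ this holds because the bracket equals $2\log\cosh(\psi(r)/2)$ and $|\psi(r)|\le2\log N$. For larger $r$, the left side is constant and the bracket is nondecreasing.

Since $\bar Q$ also competes in the supremum, the sum of the brackets over $j$ is at most $2Z_s-(Z_s-aNs^2)$. We conclude that

$$V_+\le C\log N\,(Z_s+Ns^2).$$

Boucheron, Lugosi and Massart (2003, Theorem 5) show that $V_+\le\alpha Z+\beta$ implies

$$\Pr(Z>EZ+t)\le\exp\Big(-\frac{t^2}{4\alpha EZ+4\beta+2\alpha t}\Big).\tag{A.6}$$

Suppose some $Q\in\mathcal P$ has $S_n^Y(Q)>-1/N$ and $s/2<h(\bar Q,P)\le s$. Replacing $\log$ by $\psi$ lowers the sum by at most $N\Delta_n(1/N)$. By (A.5),

$$Z_s+N\Delta_n(1/N)\ge aNs^2/4-1/2.$$

If $aNs^2\ge16(NR_n+1)$, then either $N\Delta_n(1/N)$ or $Z_s-EZ_s$ exceeds $aNs^2/16$. By (A.3) and (A.6), this has probability at most $C\exp(-ca^2Ns^2/\log N)$.

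Let $T=\sup\{h^2(Q,P):Q\in\mathcal P,\ S_n(Q)>-1/N\}$. Summing over dyadic $s$ and using (A.5), we get

$$P^n\Big\{T>C_a\Big(R_n+\frac{(1+t)\log N}N\Big)\Big\}\le Ce^{-t},\qquad t\ge0.$$

The statistic $T$ is symmetric, so Theorem 2.1(3), applied to a multiple of $T$, gives the result. ∎

**Proof of Theorem 2.4.** Deleting $X_1$ merges two spacings. Hence $n\Delta_{n-1}(\epsilon)$, computed from $X_2,\dots,X_n$, is at most $N\Delta_n(2\epsilon)$. So the shift does not increase $\Delta$. Stationarity and ergodicity make $\Delta$ almost surely constant. We work on the almost sure event where $\Delta$ takes this value and the empirical cdf converges uniformly to $F$.

For (1) and (2) we may assume $\Delta<\infty$. We adapt the separation of short and long spacings used by Shao (2001). Let $Q_k$ and $R$ be as in the definition of almost compactness, and let $q$ be the density of the absolutely continuous part of $R$ with respect to $P$. Then $\int q\,dP\le1$. We claim that, for any $n_k\to\infty$,

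$$\limsup_kS_{n_k}(Q_k)\le\int\log q\,dP+\Delta.\tag{A.7}$$

Fix $\delta,\epsilon,\eta\in(0,1/e)$. Choose a step function $g\ge0$ with $\int|g-q|\,dP<\eta$. Choose a finite union of intervals $A$ with $P(A)>1-\eta$, on which $Q_k\to R$ and the singular part of $R$ has mass below $\eta$. The last requirement can be met because finite unions of intervals approximate any Borel set in $(P+R)$-measure. Then $\rho_k=|Q_k-gP|$ satisfies $\rho_k(A)<3\eta$ for large $k$.

Let $R'=(g+\delta)P$. Convergence of the empirical cdf gives

$$S_n(R')\to\int\log(g+\delta)\,dP\le\int\log(q+\delta)\,dP+\eta/\delta.$$

For a spacing $I_j\subset A$, the inequality $\log(1+uv)\le\log_+u+v$ gives

$$\log\frac{Q_k(I_j)}{R'(I_j)}\le\log\Big(1+\frac{\rho_k(I_j)}{\delta D_j}\Big)\le\log_+\frac\epsilon{ND_j}+\frac{N\rho_k(I_j)}{\delta\epsilon}.$$

Eventually at most $\eta N$ spacings are not contained in $A$. To these we apply (A.4) and $R'\ge\delta P$. The left side of (A.7) is therefore at most

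$$\int\log(q+\delta)\,dP+\limsup_n\Delta_n(\epsilon)+\frac\eta\delta+\frac{3\eta}{\delta\epsilon}+\eta\log\frac1{\eta\epsilon\delta}.$$

Letting $\eta\to0$, and then $\epsilon,\delta\to0$, proves (A.7).

If $Q_k\to Q$ in total variation, then $\int\log q\,dP=-K(P,Q)$, and (2) follows. If $\Delta=0$ and the left side of (A.7) is nonnegative, Jensen's inequality forces $q=1$. Since the $Q_k$ are probabilities, $Q_k\to P$ in total variation. This argument applies within every subsequence, which proves (1).

For (3), choose $t$ with $K(P,Q)<t<\Delta$. Let $B$ bound $dQ/dP$, and put $\epsilon_k=\eta2^{-k}$. Almost surely there is a first $n_k\ge k$ with $\Delta_{n_k}(\epsilon_k/B)>t$. Choose a nonrandom integer $M_k$ so large that, with probability at least $1-2^{-k}$, every spacing at time $n_k$ has $D_j\ge2/M_k$.

Divide the line into $M_k$ intervals of equal $P$-measure. Let $\mathcal H_k$ be the compact set of distributions whose $P$-density is constant on each of these cells. The model

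$$\mathcal P=\{P,Q\}\cup\bigcup_{k\ge1}\{(1-\epsilon_k)Q+\epsilon_kH:H\in\mathcal H_k\}$$

is compact, and all its members other than $P$ are within $\eta$ of $Q$.

Almost surely, for all large $k$, each spacing at time $n_k$ contains a cell up to a $P$-null set. Some $H\in\mathcal H_k$ then gives mass $1/N$ to every spacing. The corresponding member $Q_k$ of $\mathcal P$ satisfies

$$\frac{Q_k(I_j)}{Q(I_j)}\ge(1-\epsilon_k)\max\Big\{1,\frac{\epsilon_k}{BND_j}\Big\}.$$

Consequently

$$S_{n_k}(Q_k)\ge S_{n_k}(Q)+\log(1-\epsilon_k)+t\to t-K(P,Q)>0.$$

So $P$ is not a maximizer at time $n_k$ for large $k$, which proves (3). If $\Delta>0$, we can choose $Q\neq P$ and $\eta<d_{TV}(Q,P)$, and consistency fails. ∎

**Proof of Theorem 2.5.** Finiteness of every $H_n$ rules out ties. If $X$ is ergodic and $H_n=O(n)$, then (A.3) and Theorem 2.1(1) give $\limsup\Delta_n(\epsilon)\le6\epsilon$ almost surely. Thus $\Delta=0$.

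The counterexample confines long stretches of the sequence to small sets, in the spirit of Adams and Nobel (1998). Since $\omega_n\ge1$ and $\omega_n\to\infty$, we can choose integers $M_k\geq2$ with

$$k\min(1,n/M_k)\le2^{-k}\omega_n\quad\text{for all }n.$$

Put $C_k=M_k\prod_{l<k}2^lM_l$ and $n_k=4C_k+3$. For each $k$, take the following two sequences, all of them independent:

- $(A_{i,k})_i$ is i.i.d. uniform on $\{0,\dots,M_k-1\}$.
- $(\tau_{i,k})_i$ is a stationary sequence of uniformly distributed maps from $\{0,\dots,M_k-1\}$ to $\{0,\dots,2^k-1\}$. At each step the map is redrawn with probability $2^{-k}/n_k$, and is otherwise kept.

Set $B_{i,k}=\tau_{i,k}(A_{i,k})$. Let $X_i\in[0,1]$ have digits $A_{i,1},B_{i,1},A_{i,2},B_{i,2},\dots$ in the bases $M_1,2,M_2,4,\dots$. Then $X_i$ is uniform. The sequence is a factor of a product of mixing systems, so it is ergodic.

Fix $k$ and condition on $(A_{i,k})_{i\le n}$. If $A_{i,k}$ has not occurred at times $1,\dots,i-1$, then $B_{i,k}$ is uniform given $B_{1,k},\dots,B_{i-1,k}$. Otherwise its conditional divergence from the uniform law is at most $k\log2$. The expected number of repeats is at most $n\min(1,n/M_k)$. The chain rule and independence over $k$ give

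$$H_n\le n\sum_kk\min(1,n/M_k)\le n\omega_n.$$

Almost surely, for all large $k$, the $k$th map does not change during times $1,\dots,n_k$. The first $n_k$ observations then lie in $C_k$ intervals of total length $2^{-k}$. At most $C_k+1=N/4$ spacings fail to lie inside one of these intervals. Of the others, at most $N/4$ are longer than $2^{2-k}/N$. Hence

$$\Delta_{n_k}(\epsilon)\ge\tfrac12\log_+(2^{k-2}\epsilon)\to\infty$$

for every $\epsilon>0$. ∎

**Proof of Theorem 3.1.** Let $q_k$ be unimodal densities with modes $\nu_k$, and pass to a subsequence with $\nu_k\to\nu\in[-\infty,\infty]$. We have $q_k(x)\le1/|x-\nu_k|$. By Helly's theorem and bounded convergence, a further subsequence converges in $L^1$ on compact subsets of $\mathbb R\setminus\{\nu\}$ to an integrable limit. So $\mathcal U$ is almost compact, and (1) follows from Theorems 2.4 and 2.5.

For (2), rescale so that $f$ vanishes outside $[0,1]$, and write $b$ for its new bound. Put

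$$T=\sup\{h^2(Q,P):Q\in\mathcal U,\ S_n(Q)>-1/N\}.$$

By Theorem 2.1(3), it suffices to prove that

$$P^n\{T>C(n^{-2/3}+t/n)\}\le Ce^{-t},\qquad t\ge0.\tag{A.8}$$

From now on the sample is $Y_1,\dots,Y_n$, and unimodal densities are taken upper semicontinuous.

We use the following case of Wong and Shen (1995, Theorem 1). There are absolute constants $\kappa_1,\kappa_2,\kappa_3>0$ such that, if a class $\mathcal G$ of densities has Hellinger bracketing entropy at most $A/u$ at each scale $u$, then for $s\ge\kappa_3(A/n)^{1/3}$,

$$\Pr{}^*\Big\{\sup_{g\in\mathcal G,\ h(g,f)\ge s}\ \sum_i\log\frac gf(Y_i)\ge-\kappa_1ns^2\Big\}\le4e^{-\kappa_2ns^2}.\tag{A.9}$$

Put $\lambda=\min(1,\kappa_1/1024)$ and $B=16b/\lambda$. For $Q\in\mathcal U$ with density $q$, let $Q_1$ have density $q_1=\min(q,B)$. Let $q^*$ equal $q_1$ on $[0,1]$ and the constant $1-\int_0^1q_1$ on $(1,2]$. Put $\tilde q=(q^*+f)/2$ and $\tilde h=h(\tilde q,f)$. Then

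$$h^2(q,f)\le2\Big(1-\int_0^1q_1\Big)+2\int_0^1(\sqrt{q_1}-\sqrt f)^2=2h^2(q^*,f)\le32\tilde h^2.$$

On the bounded interval $J=\{q>B\}$ we have $q>4f$. Therefore $Q(J)\le4h^2(q,f)\le128\tilde h^2$.

The function $\sqrt{q_1}$ is the minimum of two monotone functions with values in $[0,\sqrt B]$. Such functions have $L^2[0,1]$ bracketing entropy $O(\sqrt B/u)$ (van der Vaart and Wellner (1996, Theorem 2.7.5)). The map $v\mapsto\sqrt{(v^2+f)/2}$ is increasing and 1-Lipschitz for $v\ge0$. Hence (A.9) applies to the class of all $\tilde q$, with $A$ depending only on $b$.

Define

$$V=\max\Big\{\max_j\log\frac1{D_j},\ \max_i\log\frac b{f(Y_i)}\Big\},\qquad W=\max_{0\le k\le l\le N}\ \sum_{k<j\le l}\log\frac1{8ND_j}.$$

Note that $V\ge\log2$. Union bounds, together with (A.2) and $E(4\xi_1)^{-1/2}<1$, give for $v\ge0$

$$\Pr(V>v)\le(N^2+nb)e^{-v},\qquad\Pr(W>v)\le2N^2e^{-v/2}.\tag{A.10}$$

Write $NS_n(\bar Q)=\Sigma_1+\Sigma_2$, where

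$$\Sigma_1=\sum_j\log\frac{Q_1(I_j)+D_j}{2D_j},\qquad\Sigma_2=\sum_j\log\frac{Q(I_j)+D_j}{Q_1(I_j)+D_j}.$$

Each term of $\Sigma_1$ is at most $V$, and each term of $\Sigma_2$ is at most $2V$.

To bound $\Sigma_1$, set aside the spacing containing a chosen mode of $q$. Attach every other spacing $I_j$ to its endpoint $y_j$ nearer that mode. This uses each observation once, and $q_1\le q_1(y_j)$ on $I_j$. For a bounded spacing, let $o_j$ be the absolute difference of $\log f$ at its endpoints. Unimodality of $f$ gives $D_j\ge|I_j|f(y_j)e^{-o_j}$ and $\sum o_j\le2V$. The corresponding term of $\Sigma_1$ is thus at most $\log(\tilde q/f)(y_j)+o_j$.

At most three spacings remain, namely the modal one and the two unbounded ones. At most two observations remain, and at each of them $\log(\tilde q/f)\ge-\log2$. Hence

$$\Sigma_1\le\sum_i\log\frac{\tilde q}f(Y_i)+7V.$$

Only spacings that meet $J$ contribute to $\Sigma_2$, and all but at most two of them lie inside $J$. Those inside are consecutive and satisfy $Q_1(I_j)=B|I_j|\ge BD_j/b$. Each of them contributes at most

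$$\log\frac{Q(I_j)}{Q_1(I_j)}\le\log\frac{\lambda Q(I_j)}{16D_j}\le\lambda nQ(I_j)+\log\frac1{8ND_j}.$$

Therefore $\Sigma_2\le128\lambda n\tilde h^2+W+4V$.

Now suppose $S_n(Q)>-1/N$ and $s\le\tilde h\le2s$. By (A.5), $\Sigma_1+\Sigma_2>-1/2\geq-V$. Outside the event in (A.9), the two bounds above force

$$12V+W\ge\kappa_1ns^2/2.$$

For $s\ge Cn^{-1/3}$, the polynomial factors in (A.10) can be absorbed into the exponentials. The probability that such a $Q$ exists is then at most $C'e^{-cns^2}$. Summing over dyadic $s$ and using $h^2(q,f)\le32\tilde h^2$ proves (A.8). ∎

## References

Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab.* **26**, 794-804.

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* **2**, 1095-1107.

Anari, N. and Rezaei, A. (2019). A tight analysis of Bethe approximation for permanent. In *Proc. 60th IEEE Symposium on Foundations of Computer Science*.

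Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34**, 1874-1930.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425-517.

Birgé, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15**, 995-1012.

Boucheron, S., Lugosi, G. and Massart, P. (2003). Concentration inequalities using the entropy method. *Ann. Probab.* **31**, 1583-1614.

Cheng, R. C. H. and Amin, N. A. K. (1983). Estimating parameters in continuous univariate distributions with a shifted origin. *J. Roy. Statist. Soc. Ser. B* **45**, 394-403.

de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* **128**, 3221-3252.

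Ekström, M., Mirakhmedov, S. M. and Jammalamadaka, S. R. (2020). A class of asymptotically efficient estimators based on sample spacings. *TEST* **29**, 617-636.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Kuljus, K. and Ranneby, B. (2021). Maximum spacing estimation for continuous time Markov chains and semi-Markov processes. *Stat. Inference Stoch. Process.* **24**, 421-443.

Kuljus, K. and Ranneby, B. (2025). Maximum spacing estimation for hidden Markov models. *Stat. Inference Stoch. Process.* **28**.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* **24**, 857-866.

Nobel, A. (1995). A counterexample concerning uniform ergodic theorems for a class of functions. *Statist. Probab. Lett.* **24**, 165-168.

Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* **17**, 169-172.

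Pinsker, M. S. (1964). *Information and Information Stability of Random Variables and Processes.* Holden-Day, San Francisco.

Plackett, R. L. (1975). The analysis of permutations. *Appl. Statist.* **24**, 193-202.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17**, 2545-2593.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* **77**, 161-164.

Ranneby, B. (1984). The maximum spacing method. An estimation method related to the maximum likelihood method. *Scand. J. Statist.* **11**, 93-112.

Shao, Y. (2001). Consistency of the maximum product of spacings method and estimation of a unimodal distribution. *Statist. Sinica* **11**, 1125-1140.

Shao, Y. and Hahn, M. G. (1999). Strong consistency of the maximum product of spacings estimates with applications in nonparametrics and in estimation of unimodal densities. *Ann. Inst. Statist. Math.* **51**, 31-49.

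van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22**, 94-116.
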